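# On the Complexity of Envy-Free Cake Cutting with Monotone Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study connected envy-free cake cutting for a fixed number $n$ of players, each of whom can only be asked which piece of a proposed division she chooses.

Suppose the knives move on a grid of size $N$ and the choices are monotone in the knife positions, but need not come from utilities of single pieces. Then the deterministic query complexity of a discrete envy-free cut is $\Theta(\log N)$ for $n=3$ and $\Theta(N^{n-3})$ for even $n\ge4$. For odd $n\ge5$ it is $N^{n-4}$, up to a factor $O(\log^4N)$. When the choices are given by circuits, the problem is PPAD-complete for every $n\ge4$.

If the choices come from monotone 1-Lipschitz utilities, with ties broken to the left, then choice queries can replace value queries, at the cost of a logarithmic factor and a squared accuracy parameter. In particular, $O(\log^4\frac1\epsilon)$ choice queries give an $\epsilon$-envy-free division for four or five such players.

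## 1 Introduction

An interval of cake is to be cut by $d$ knives and shared among $n=d+1$ players, so that nobody prefers another player's piece. The existence proof through Sperner's lemma [13] only asks the players to point at a piece. Deng, Qi and Saberi [5] determined how often they must do so: on a grid of size $N$, arbitrary choice functions require $\Theta(N^{n-2})$ queries. For three players with monotone utilities they reduced this to $O(\log^2N)$, and they asked about four or more.

Hollender and Rubinstein [8] found an $\epsilon$-envy-free division for four monotone Lipschitz players with $O(\log^3\frac1\epsilon)$ queries. Mackenzie and Suzuki [11] and Filos-Ratsikas, Hollender, Latifian and Tyrovolas [6] obtained the same bound for five. Seven players need $\Omega(\epsilon^{-1/3})$ queries [11]. These algorithms ask for numerical values of intervals. The three-player algorithm of [5] asks only for choices, and its analysis uses only the order in which the choices change as a knife moves. So the later algorithms use two further things: that utilities exist, and that they can be read. Which of the two is needed?

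We show that the first matters and the second hardly does. There are three main results. Throughout, $n$ is fixed, algorithms are deterministic, and upper bounds count queries only.

1. For monotone choice functions (Definition 1), a discrete envy-free cut takes $\Theta(N^{n-3})$ queries for even $n\ge4$. For odd $n\ge5$ it takes $\Omega(N^{n-4})$ and $O(N^{n-4}\log^4N)$ queries. The circuit version is PPAD-complete for $n\ge 4$.
2. For monotone 1-Lipschitz utilities with leftmost tie-breaking, any value-query algorithm for envy $\epsilon^2/200$ gives a choice-query algorithm for envy $\epsilon$. Each value query costs $O(n^3\log\frac1\epsilon)$ choices.
3. For three monotone choice functions, $\Theta(\log N)$ queries are necessary and sufficient.

| players | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| arbitrary choices [5] | $\Theta(N)$ | $\Theta(N^2)$ | $\Theta(N^3)$ | $\Theta(N^4)$ | $\Theta(N^5)$ |
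| monotone choices | $\Theta(\log N)$ | $\Theta(N)$ | $\tilde\Theta(N)$ | $\Theta(N^3)$ | $\tilde\Theta(N^3)$ |

**Matching bounds and parity:** Moving the knives alternately right and left enlarges every even piece and shrinks every odd piece. For even $n$, let each player hesitate between two cyclically consecutive pieces. Then all players can change their minds along nearly the same hyperplane, in which we hide a fixed point problem. Cyclic comparisons are also used in the hardness proofs of [10, 11]. The closest lower bound we know concerns roots of partially monotone functions [7, Proposition 1.5].

For odd $n$ the cycle cannot alternate, and this obstruction yields an algorithm. We bisect on an index as in [5], defining it by excess demand as in [7, 9, 11]. We then modify the index so that it can be read from a set of codimension two.

**Choices in place of values:** The last piece of the cake serves as a ruler against which other intervals are measured. This works for intervals that are chosen in some division, and the others turn out not to matter. To find such a division we use queries for which every answer discards a fixed fraction of the candidates, in the spirit of [4]. We obtain $O(\log^4\frac1\epsilon)$ choice queries for four and five players, where the general algorithm of [5] uses $O(\epsilon^{-2})$ and $O(\epsilon^{-3})$.

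**Three players:** A majority rule, modelled on the moving knives of [1, 12], merges the three players into one. Balanced queries then finish the search. For monotone Lipschitz utilities this improves the $O(\log^2\frac1\epsilon)$ bound of [5], which is also the bound given for value queries in [6, 8]. A logarithmic bound was known for additive utilities with Robertson–Webb queries [2].

## 2 Choices, Triangulation and Index

### 2.1 Monotone choice functions

Scale the cake to $[0,N]$. A *cut* is an integer vector with $0\le x_1\le\dots\le x_d\le N$. Put $x_0=0$ and $x_{d+1}=N$. For $j=0,\dots,d$, piece $j$ is $[x_j,x_{j+1}]$. Its length is $\ell_j$, and it is *empty* if $\ell_j=0$. The *choice function* $P_i$ of player $i\in\{0,\dots,d\}$ assigns to each cut the index of a nonempty piece. A *choice query* returns $P_i(x)$.

Two cuts are *adjacent* if each knife differs by at most one. A *discrete envy-free cut* consists of pairwise adjacent cuts $x^{(0)},\dots,x^{(d)}$ such that the indices $P_i(x^{(i)})$ are distinct. This is the notion of [5], except that adjacency is measured there by piece lengths.

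For $s\in\{\pm1\}^d$, write $x\preceq_s y$ if $s_m(y_m-x_m)\ge0$ for all $m$. Say that $s$ *enlarges* piece $k$ if $s_k=-1$ and $s_{k+1}=1$, ignoring indices outside $1,\dots,d$. Say that $s$ *shrinks* a piece if $-s$ enlarges it.

**Definition 1.** A choice function $P$ is *monotone* if for all $j\ne k$ there is a sign vector $s^{jk}=-s^{kj}$ that enlarges piece $k$, shrinks piece $j$, and satisfies
$$P(x)=k,\quad x\preceq_{s^{jk}}y\quad\Longrightarrow\quad P(y)\ne j .$$

In words, each knife has a direction that favours $k$ over $j$, and it is the obvious one if the knife bounds either piece. A player never switches from $k$ to $j$ when every move favours $k$. The conditions for $(j,k)$ and for $(k,j)$ are equivalent.

**Proposition 1.** Suppose a player gives piece $j$ a score $u_j(x)$ and chooses the leftmost nonempty piece of highest score among the nonempty pieces. Suppose each $u_k-u_j$ is nondecreasing in some order $\preceq_s$ with $s$ enlarging $k$ and shrinking $j$. Then her choice function is monotone. This holds in particular if the scores are utilities of the pieces, monotone under inclusion.

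Below, a *line* is a line parallel to a coordinate axis.

**Lemma 1.** Let $P$ be monotone.

(a) On a line, each piece is chosen on an interval. Hence $O(\log N)$ queries determine $P$ on the line.

(b) Moving an endpoint of the chosen piece outward does not change the choice.

Both proofs are in Appendix A.1.

### 2.2 The index of a region

Let $d\ge3$. Kuhn's triangulation divides the simplex of cuts into *cells* with vertices $v,\ v+e_{\pi(1)},\ v+e_{\pi(1)}+e_{\pi(2)},\dots$, where $\pi$ is a permutation. Its simplices of dimensions $d-1$ and $d-2$ are *faces* and *ridges*. We identify a simplex with its vertex set. The label $L(x)=\sum_m x_m \bmod n$ takes distinct values on the vertices of a cell [5].

A set of cuts is *matched* if the pieces can be assigned bijectively to the players so that each player chooses her piece somewhere in the set. A matched cell gives a discrete envy-free cut. Define the excess demand by
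$$D_j(x)=|\{i:P_i(x)=j\}|-1 .$$
It lies in the $d$-dimensional space $V$ of vectors with coordinate sum zero. If $0\in\operatorname{conv}D(\sigma)$, then some average of the choice matrices on $\sigma$ is doubly stochastic. In that case $\sigma$ is matched, by Birkhoff's theorem.

Fix $r\in V$ with $r_j<0$ for all $j\ge1$. For each nonempty proper set $G$ of pieces, fix $r_G\in V$ that is negative on $G$. Choose these generically, so that $r$, $r_G$ and any possible nonzero value of $D$ are linearly independent.

Put $F(x)=D(x)+\eta_{L(x)}$, where $\eta_0,\dots,\eta_d\in V$ are generic and small, with entries less than $1$ in absolute value. Since $D$ has finitely many possible values, we can arrange two properties.

- **(G1)** For each cell $\Delta$ and each $G$, any $d$ of the vectors $F(\Delta),r,r_G$ are linearly independent.
- **(G2)** For each simplex $\sigma$ and each $U\subseteq\{r,r_G\}$, if $0\notin\operatorname{conv}(D(\sigma)\cup U)$, then $0\notin\operatorname{conv}(F(\sigma)\cup U)$.

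For $d+1$ vectors of $V$, let $\chi=1$ if their convex hull contains $0$, and $\chi=0$ otherwise. Sums of such values are taken modulo 2. The next lemma is classical; see Appendix A.2.

**Lemma 2.** Given $d+2$ vectors of $V$, any $d$ of which are independent, the sum of $\chi$ over the subsets of size $d+1$ is $0$.

A *weight* is a function $\omega$ from faces to $\mathbb Z_2$ with $\omega(\sigma)=\chi(F(\sigma),r)$ for every unmatched face $\sigma$. Its values on matched faces are arbitrary, and we will use this freedom. The *index* of a set of cells is the total weight of its boundary faces. It is additive.

**Lemma 3.** For any weight, the whole simplex has index 1, and every set of cells of index 1 contains a matched cell. A face on which some piece $j\ge1$ is empty has weight $0$.

*Proof.* For a cell $\Delta$, Lemma 2 gives $\sum_{\sigma\subset\Delta}\chi(F(\sigma),r)=\chi(F(\Delta))$. If $\Delta$ is unmatched, then so are its faces, and $\chi(F(\Delta))=0$ by (G2). Thus unmatched cells have index $0$.

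On the facet $\ell_j=0$ nobody chooses piece $j$. So its faces are unmatched, and $F_j<0$ on it. For $j\ge1$ we also have $r_j<0$, so the weight is $0$.

The index of the whole simplex is therefore $\sum_\Delta\chi(F(\Delta))$. This counts the zeros of the piecewise linear extension of $F$, which are nondegenerate by (G1). The affine map $x\mapsto(\ell_j-N/n)_j$ has exactly one zero, and its $j$-th coordinate is also negative on $\ell_j=0$. The linear homotopy between the two maps has no zero on the boundary. Hence the count is odd. ∎

## 3 Finding a Matched Cell under the Oracle Function Model

In this section all choice functions are monotone, and $N'$ is the least power of two with $N'\ge N$.

### 3.1 Saving one factor of $N$

**Lemma 4.** For $d\ge3$, a matched cell can be found with $O(N^{d-2})$ queries.

*Proof.* We first show that all choices on a *wall*, an axis-parallel $(d-1)$-cube of dyadic side $t$, can be learned with $O(t^{d-2})$ queries. Subdivide the wall dyadically, querying those corners that are cuts. Stop at a subcube if it contains no cut, or if all its corners are cuts with the same choices. In the second case the choices are constant on it, by Lemma 1(a).

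A subcube of side $u$ at which we do not stop is of one of two kinds. It may meet a facet hyperplane of the simplex that does not contain the wall. Or it may have an edge along which some choice changes. The edges lie on $O((t/u)^{d-2})$ lines, each with $O(1)$ changes. So there are $O((t/u)^{d-2})$ subcubes of either kind. Summing over $u$ gives $O(t^{d-2})$.

Now use the weight $\chi(F(\sigma),r)$ on all faces. Start with $[0,N']^d$. Repeatedly split the current cube into $2^d$ cubes, learn their walls, and keep one whose cells have index 1. By Lemma 3 the walls determine these indices, and the final unit cube contains a matched cell. The costs decrease geometrically. ∎

### 3.2 Saving a second factor for an odd number of players

Let $n\ge5$ be odd. We may assume that the sign vectors $s_i^{jk}$ of all players are known. There are only constantly many possibilities, so we can run the algorithm for each, stop it at its query bound, and check its output.

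A *section* is a grid hyperplane $x_c=\text{const}$ with $2\le c\le d-1$, or the hyperplane $x_1=0$, for which $c=1$. The knives other than $c$ are *free*. Every piece chosen in a section has a free knife as an endpoint.

Let $\sigma$ be a set of cuts in a section. A *switch* in $\sigma$ is a triple $(i,j,k)$ with $j\ne k$ and $j,k\in P_i(\sigma)$. Its *direction* is $s_i^{jk}$ restricted to the free knives, up to sign. We call $\sigma$ *flat* if all its switches have the same direction.

Fix a direction $\pm s$. Consider the pieces that have a free endpoint and whose free endpoints are all moved outward by $s$. Every switch of direction $\pm s$ involves exactly one such piece. Since $n$ is odd, either these pieces or the remaining ones form a strict majority. We can therefore fix a set $G(s)$ of $(n+1)/2$ pieces that does not contain both pieces of any switch of direction $\pm s$. This is the only use of the parity of $n$.

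For a ridge $\rho$ of the section, define
$$\tau(\rho)=\begin{cases}\chi(F(\rho),r,r_{G(s)})&\text{if $\rho$ is flat and has a switch of direction $\pm s$,}\\0&\text{otherwise.}\end{cases}$$
For a face $\sigma$ of the section, let $\delta\tau(\sigma)=\sum_{\rho\subset\sigma}\tau(\rho)$.

**Lemma 5.** If a face $\sigma$ of a section is flat and unmatched, then $\chi(F(\sigma),r)=\delta\tau(\sigma)$.

*Proof.* Let $\pm s$ be the direction of $\sigma$, chosen arbitrarily if there is no switch, and let $G=G(s)$.

Suppose $0\in\operatorname{conv}(D(\sigma)\cup\{r_G\})$. As $\sigma$ is unmatched, some average of $D(\sigma)$ is then a positive multiple of $-r_G$. So each piece of $G$ has average demand above one, and is chosen on $\sigma$ by at least two players. Since $2|G|>n$, some player chooses two pieces of $G$. This contradicts the definition of $G$. By (G2), $\chi(F(\sigma),r_G)=0$.

Every ridge $\rho\subset\sigma$ satisfies $\tau(\rho)=\chi(F(\rho),r,r_G)$. If $\rho$ has a switch, this is the definition. Otherwise $D$ is a nonzero constant on $\rho$, and both sides vanish by linear independence and (G2). Now apply Lemma 2 to $F(\sigma),r,r_G$. ∎

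A face lies in at most one section. We may therefore define a weight by
$$\omega(\sigma)=\begin{cases}\delta\tau(\sigma)&\text{if $\sigma$ is a flat face of a section,}\\ \chi(F(\sigma),r)&\text{otherwise.}\end{cases}$$
Let $Q$ be the set of faces of a section that lie in a given box. Interior ridges cancel, so
$$\sum_{\sigma\in Q}\omega(\sigma)=\sum_{\rho\in\partial Q}\tau(\rho)+\sum_{\sigma\in Q\text{ not flat}}\bigl(\omega(\sigma)+\delta\tau(\sigma)\bigr).\tag{1}$$

It remains to locate the faces that are not flat. Call a set of grid points an *$s$-band* if it satisfies two conditions. It contains every point that lies between two of its points in the order $\preceq_s$. And it contains no $z,z'$ with $s_m(z'_m-z_m)>0$ for all $m$.

**Lemma 6.** If $s'\ne\pm s$, the intersection of an $s$-band and an $s'$-band in $\{0,\dots,M-1\}^{d-1}$ is covered by $3(2M)^{d-3}$ lines.

The proof is in Appendix A.3.

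**Lemma 7.** With $O(N^{d-3}\log^3N)$ queries one can find all non-flat faces of a section, together with the choices at their vertices.

*Proof.* The *rim* of the section consists of the cuts at which a free knife coincides with a neighbouring knife or an end of the cake. There are at least three free knives, so the rim lies on $O(N^{d-3})$ lines. Learn it first.

For $t=N',N'/2,\dots,1$, consider the *$t$-cubes* $tz+[0,t]^{d-1}$ in the free coordinates. A *row* is a set of $t$-cubes whose indices $z$ form a line. We maintain $O((N'/t)^{d-3})$ rows that contain every non-flat $t$-cube. One row suffices for $t=N'$.

To pass from $2t$ to $t$, split each row into $2^{d-2}$ rows of $t$-cubes. These contain all non-flat $t$-cubes, because subsets of flat sets are flat. We now prune them.

Let $B$ be a union of consecutive cubes of a row. If player $i$ chooses $j$ somewhere in $B$, push a free endpoint of that piece outward. By Lemma 1(b), she also chooses $j$ on $\partial B$ or at a point of the rim in $B$. The boundary $\partial B$ lies on $O(t^{d-3})$ lines. So $O(t^{d-3}\log N)$ queries decide whether she chooses $j$ in $B$.

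By binary search, find the first and last cubes of the row in which $i$ chooses $j$. Call the stretch from the first to the last the *span* of $(i,j)$. Mark a cube if it lies in the spans of $(i,j)$, $(i,k)$, $(i',j')$ and $(i',k')$ for two triples $(i,j,k)$ and $(i',j',k')$ of different directions. Every non-flat cube is marked.

For a triple $(i,j,k)$, let $s$ be $s_i^{jk}$ restricted to the free knives. Define
$$Y=\{z:\ z'\preceq_s z\preceq_s z''\text{ for some cubes $z',z''$ in which $i$ chooses $k$ and $j$, respectively}\}.$$
This is an $s$-band. The first condition is clear. If the second failed, there would be such cubes with $s_m(z''_m-z'_m)\ge1$ for all $m$. Every cut in $z'$ would then precede every cut in $z''$, contradicting Definition 1.

A cube in the spans of both $(i,j)$ and $(i,k)$ belongs to $Y$. By Lemma 6, the marked cubes are covered by $O((N'/t)^{d-3})$ rows, with a constant that does not depend on earlier rounds. Keep a smallest such cover.

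Each round costs $O(N^{d-3}\log^2N)$ queries. After the round $t=1$, the cuts in the kept rows lie on $O(N^{d-3})$ lines, and we learn them all. Every non-flat face lies in a non-flat unit cube. ∎

**Lemma 8.** For odd $n\ge5$, a matched cell can be found with $O(N^{d-3}\log^4N)$ queries.

*Proof.* Start with $[0,N']^d$ and bisect only the coordinates $2,\dots,d-1$, keeping a half of index 1. By Lemma 3, the boundary faces of nonzero weight lie in $O(1)$ sections.

In each of these sections, evaluate (1). The ridges of $\partial Q$ lie on the rim or on the sides of the box, so their vertices lie on $O(N^{d-3})$ lines. Lemma 7 supplies the other sum.

After $O(\log N)$ bisections, the cuts in the box lie on $O(N)$ lines. Learning these reveals a matched cell. ∎

## 4 Complexity of Discrete Cake Cutting with Monotone Choices

We use two results of Chen and Deng [3], in the forms also used in [5].

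- **Zero point.** Fix $\kappa\ge2$, and let $f:\{0,\dots,M\}^\kappa\to\{0,\pm e_1,\dots,\pm e_\kappa\}$. Suppose that $z+f(z)$ always lies in the grid, and that $f(z)\cdot f(z')\ge0$ whenever $\|z-z'\|_\infty\le1$. Finding a zero of such an $f$ takes $\Omega(M^{\kappa-1})$ queries.
- **2D BROUWER.** A circuit colours $\{0,\dots,M\}^2$ with $0,1,2$. The left side has colour 1, the rest of the bottom has colour 2, and the rest of the boundary has colour 0. Finding a unit square with all three colours is PPAD-complete.

Let $n\ge4$, $p=2\lfloor n/2\rfloor$ and $\kappa=p-2$. Let $\Phi$ map $\{0,\dots,M\}^\kappa$ to itself, with $\|\Phi(z)-z\|_\infty\le1$. Extend $\Phi$ linearly on Kuhn cells.

**Lemma 9.** For large $N$ and a suitable $M=\Theta(N)$, every such $\Phi$ gives $n$ monotone choice functions with two properties. Each choice is computable in polynomial time from $O(1)$ values of $\Phi$. Every discrete envy-free cut yields a point $q\in[0,M]^\kappa$ with $\|\Phi(q)-q\|_\infty\le1/p$.

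*Proof.* Extend $\Phi$ to $\mathbb R^\kappa$ by first projecting to the nearest point of the cube. Its Lipschitz constant is bounded in terms of $n$.

*Scores.* Let $R$ be a constant, fixed below. Put $g_{p-2}=g_{p-1}=0$, and for $0\le j<\kappa$ put
$$q_j=(\ell_j-\ell_{j+2})/R,\qquad g_j=g_{j+2}-R\,\Phi_j(q).$$
A unit move of a knife changes each $\ell_j+g_j$ by at most an integer $K$ that depends only on $n$. For $j<p$ define
$$h=\sum_{k<p}(-1)^k\ell_k,\qquad u_j=\ell_j+g_j+(-1)^jKh .$$
Then
$$u_j-u_{j+2}=R\,(q_j-\Phi_j(q))\qquad(0\le j<\kappa).\tag{2}$$
Scores at adjacent cuts differ by at most an integer $C$ that depends only on $n$. Set $R=2p^2C$ and $M=\lfloor N/(8p^2R)\rfloor$. Then $|g_j|\le pRM\le N/(8p)$.

*Choices.* Player $i<p$ *owns* pieces $i$ and $i+1 \bmod p$. She follows the first rule that applies.

1. If $n$ is odd and $\ell_d>N/2$, choose piece $d$.
2. If she owns a nonempty piece, choose such a piece of highest score, taking the even one in a tie.
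3. Choose the leftmost nonempty piece.

If $n$ is odd, the remaining player $d$ always chooses the rightmost nonempty piece.

*Monotonicity.* For the two pieces that a player owns, use $s=(+,-,+,\dots)$. It enlarges her even piece $e$ and shrinks her odd piece $o$. A unit move of a knife in direction $s$ raises $h$ by at least 1, so it does not lower $u_e-u_o$. Suppose $x\preceq_s y$, and she chooses $e$ at $x$ and $o$ at $y$. Then both pieces are nonempty at both cuts. So $u_e\ge u_o$ at $x$, hence at $y$, a contradiction.

Every other pair of pieces is ordered by priority: first piece $d$ if $n$ is odd, then the owned pieces, then the rest from left to right. If she chooses $k$ at $x$ and piece $k$ is no shorter at $y$, she chooses no piece of lower priority at $y$. So for $j$ of lower priority, any sign vector that enlarges $k$ and shrinks $j$ will do. The same argument covers the remaining player.

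*Decoding.* Take a discrete envy-free cut. Suppose $n$ is odd and a player $i<p$ receives piece $d$. Then that piece is nonempty at player $d$'s cut, so player $d$ chooses it too, which is impossible. Thus, for either parity, players $0,\dots,p-1$ receive pieces $0,\dots,p-1$. At $x^{(0)}$ these pieces have total length at least $N/2$.

Evaluate the scores at $x^{(0)}$, and let $u^*$ be the largest. Among these pieces, the parity class of larger total length has a piece of length at least $N/(2p)$. Therefore
$$u^*\ge \frac N{2p}-\frac N{8p}+K|h|,\qquad\text{while}\qquad u_j\le\ell_j+\frac N{8p}+K|h|\quad\text{for all } j<p .$$
Let $S_t=\{j<p:u_j\ge u^*-2Ct\}$ for $0\le t\le p$. A piece of $S_t$ has length at least $N/(4p)-2pC$. For large $N$ it is therefore nonempty at every $x^{(i)}$.

Suppose $S_t$ is a proper subset of $\{0,\dots,p-1\}$. Ownership forms a cycle, so at least $|S_t|+1$ players own a piece of $S_t$. One of them receives a piece outside $S_t$. By rule 2, that piece lies in $S_{t+1}$. Hence $S_p$ contains all $p$ pieces.

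By (2), $\|q-\Phi(q)\|_\infty\le2pC/R=1/p$. Projecting $q$ to the cube preserves this bound. ∎

**Theorem 1 (matching bounds).** Fix $n\ge4$. For $n$ monotone choice functions, the deterministic query complexity of a discrete envy-free cut is $\Theta(N^{n-3})$ if $n$ is even. If $n$ is odd, it is $\Omega(N^{n-4})$ and $O(N^{n-4}\log^4N)$.

*Proof.* Lemmas 4 and 8 give the upper bounds. For the lower bounds, apply Lemma 9 to $\Phi(z)=z+f(z)$, where $f$ is a zero point instance. On a cell with no zero of $f$, no two values of $f$ are opposite. So $\|\Phi(q)-q\|_1=1$ there, and $\|\Phi(q)-q\|_\infty\ge1/\kappa>1/p$. The cell of the decoded point therefore contains a zero. This gives $\Omega(N^{p-3})$. ∎

**Theorem 2.** Fix $n\ge4$. Finding a discrete envy-free cut is PPAD-complete for $n$ choice functions that are given by circuits and promised to be monotone.

*Proof.* Membership holds without the promise [5]. For hardness, take a 2D BROUWER instance. Let $\Phi(z)-z$ be $e_1$, $e_2$ or $-e_1-e_2$ according as $(z_1,z_2)$ has colour 1, 2 or 0. Any average of two of these vectors has maximum norm at least $1/3>1/p$. So the cell of the point given by Lemma 9 carries all three colours. ∎

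## 5 Choice Queries and Monotone Utility Functions

A *monotone 1-Lipschitz utility* is a function $v$ on the subintervals of $[0,1]$ with three properties. It vanishes on empty intervals. It is nondecreasing under inclusion. It changes by at most the total displacement of the endpoints.

A *value query* returns $v(I)$. A choice query now returns the leftmost nonempty piece of maximum utility. A division is *$\epsilon$-envy-free* if no player values another piece more than $\epsilon$ above her own.

Fix one player and scale the cake to $[0,N]$, so that a unit move changes $v$ by at most $1/N$. Comparing the two pieces, as in Proposition 1, gives the following.

**Property 1.** Let $P(x)=j$ and $k\neq j$. Suppose piece $j$ of $y$ contains piece $j$ of $x$, and piece $k$ of $y$ is empty or contained in piece $k$ of $x$. Then $P(y)\ne k$.

**Lemma 10.** Let $\mathcal Y$ be a finite nonempty multiset of divisions of $[a,b]$ into $p$ pieces, all with integer endpoints. There is such a division $x$ in which each nonempty piece is contained in the corresponding piece of at least $|\mathcal Y|/p$ members of $\mathcal Y$.

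The proof is in Appendix A.4.

Call a grid interval $I=[a,b]$ *winning* if it is the chosen piece at some cut. Call it *dominant* if $v(I)\ge v([0,a])$ and $v(I)\ge v([b,N])$. Both properties pass to larger intervals. For winning intervals, push the other knives out of the way and use Property 1.

Our ruler is $H(t)=v([N-t,N])$ for $t=0,\dots,N$. Define
$$\mathrm{lo}(I)=\begin{cases}\min\{t:H(t)\ge v(I)\}&\text{if $I$ is winning,}\\0&\text{otherwise,}\end{cases}$$
$$\mathrm{up}(I)=\begin{cases}N+1&\text{if $I$ is dominant,}\\ \max\{t:H(t)\le v(I)+2/N\}&\text{otherwise.}\end{cases}$$
Both are nondecreasing under inclusion.

**Lemma 11.** For a grid interval $I$, an integer between $\mathrm{lo}(I)$ and $\mathrm{up}(I)$ can be found with $O(n^3\log N)$ choice queries.

*Proof.* We first decide whether $I=[a,b]$ is winning. For each $j$, start with all cuts whose piece $j$ is $I$ as candidates. Apply Lemma 10 on each side of $I$, and query the resulting cut $x$. If $P(x)=j$, then $I$ is winning.

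If $P(x)=k\ne j$, discard every candidate whose piece $k$ contains piece $k$ of $x$. By Property 1, piece $j$ is chosen at none of them. They are at least a $1/n$ fraction of the candidates. There are at most $(N+1)^d$ candidates, so each $j$ takes $O(n^2\log N)$ queries. If $I$ is not winning, return $0$.

Otherwise we have a cut $x$ at which $I$ is chosen, as piece $j$. A *right sweep* uses $O(\log N)$ queries and has one of two outcomes:

- it certifies that $v([b,N])\le v(I)$; or
- it finds a suffix $[z,N]$ with $z\ge b$, chosen at a known cut, whose utility lies in $[v(I),v(I)+1/N]$.

If $j=d$, the first outcome holds trivially. Otherwise, for $b\le z\le x_d$, let $x^z$ be obtained by replacing $x_m$ with $\min(x_m,z)$ for $j<m\le d$. By Property 1, $P(x^z)\in\{j,d\}$. If $P(x^b)=j$, we have the first outcome. If not, binary search finds $z$ with $P(x^z)=d$ and $P(x^{z+1})=j$, which gives the second. A *left sweep* is symmetric.

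Perform both sweeps. If both certify, then $I$ is dominant and we return $N+1$.

Suppose only the right sweep certifies. Then the left sweep gives a chosen prefix $J=[0,z]$ with $z\le a$, and we sweep right from $J$. This either finds a suffix or certifies that $v([z,N])\le v(J)$. In the latter case take the suffix $[z,N]$, which contains $I$.

So unless both sweeps certify, we obtain a suffix with utility in $[v(I),v(I)+2/N]$. Return its length. ∎

**Theorem 3.** Let $0<\epsilon\le1/2$. Suppose a deterministic algorithm finds a connected $(\epsilon^2/200)$-envy-free division for any $n$ monotone 1-Lipschitz utilities with $T$ value queries. Then, with leftmost tie-breaking, $O(Tn^3\log\frac1\epsilon)$ choice queries suffice to find a connected $\epsilon$-envy-free division for any $n$ such utilities.

*Proof.* Let $N=\lceil8/\epsilon\rceil$. For each player we assign integer grades $g(I)$ on demand. Take the number from Lemma 11. Clip it to lie between the largest earlier grade of a subinterval of $I$ and the smallest earlier grade of a superinterval.

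This keeps $g$ monotone. It also keeps $\mathrm{lo}\le g\le\mathrm{up}$, because both bounds are monotone. Continuing in the same way after the run extends $g$ to all grid intervals.

For real $0\le a\le b\le N$, put
$$w(a,b)=\min\left\{(N+1)(b-a),\ \int_0^1g\bigl([\max(\lfloor a-\theta\rfloor,0),\ \lfloor b+\theta\rfloor]\bigr)\,d\theta\right\}.$$
This function is monotone, vanishes when $a=b$, and is $(N+1)$-Lipschitz. One evaluation needs at most four grades. On the unit cake, $w/(N(N+1))$ is a monotone 1-Lipschitz utility. Run the given algorithm on these utilities. Since $N(N+1)\le90/\epsilon^2$, its output $y$ has envy at most $1/2$ with respect to $w$.

Let $x$ be $y$ rounded down. Consider a player who receives piece $k$. Let $A$ be piece $k$ of $x$, and let $I$ be the piece she chooses at $x$, with index $j$. We claim that
$$v(A)\ge v(I)-4/N .$$
This is clear if $k=j$. It is also clear if piece $j$ of $y$ is shorter than 1, since then $v(I)\le1/N$.

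In the remaining case, piece $j$ of $y$ has $w\ge g(I)$, so piece $k$ of $y$ has $w\ge g(I)-1/2$. Grades are integers. Hence some interval $J$ in the integral for piece $k$ has $g(J)\ge g(I)\ge\mathrm{lo}(I)$. This $J$ extends $A$ by at most one unit at each end.

If $J$ is not dominant, then
$$v(J)\ge H(g(J))-2/N\ge v(I)-2/N .$$
If $J$ is dominant, then all of $I$ except at most one unit lies on one side of $J$, so $v(J)\ge v(I)-1/N$. Since $v(A)\ge v(J)-2/N$, the claim follows.

Passing from $x$ to $y$ changes the utility of each piece by at most $2/N$. So her envy at $y$ is at most $8/N\le\epsilon$. ∎

Conversely, $n$ value queries answer a choice query. So for each fixed $n$, a polylogarithmic bound holds for these utilities in one model if and only if it holds in the other. For four and five players, $O(\log^3\frac1\epsilon)$ value queries suffice ([8, Theorem 5.1]; [11, Theorem 3.3] and [6]).

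**Corollary 1.** For four or five players with monotone 1-Lipschitz utilities and leftmost tie-breaking, $O(\log^4\frac1\epsilon)$ choice queries give a connected $\epsilon$-envy-free division.

## 6 A Matching Bound for Three Players

**Theorem 4.** For three monotone choice functions, the deterministic query complexity of a discrete envy-free cut is $\Theta(\log N)$.

*Proof.* The sign vectors are forced: $s^{01}=s^{21}=(-,+)$ and $s^{20}=(+,+)$.

Colour a cut 1 if some player chooses piece 1 there. Otherwise colour it 0 or 2 by majority. Two majorities share a player, so this colouring is itself a monotone choice function.

For $0\le a\le b<N$, let square $(a,b)$ consist of the cuts in $\{a,a+1\}\times\{b,b+1\}$. Call it *full* if it has all three colours. A full square exists by Sperner's lemma.

A full square is matched. Give piece 1 to a player who chooses it. At a corner of colour 0 and at a corner of colour 2, the other two players choose only from $\{0,2\}$. Each of these two pieces is chosen there by at least one of them. Hall's condition follows.

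Maintain a set of candidate squares that includes all full squares. Lemma 10, applied on $[0,N-1]$, gives $(a,b)$ such that each of the following groups contains at least a third of the candidates $(a',b')$. For $\mathcal Y_1$ this is guaranteed only if $a<b$.
$$\mathcal Y_0:\ a'\ge a,\qquad \mathcal Y_1:\ a'\le a\text{ and }b'\ge b,\qquad \mathcal Y_2:\ b'\le b .$$
Query square $(a,b)$, and suppose it is not full. We show that a group can be discarded.

Suppose a corner $x$ with $x_1=a$ has colour 0. A square of $\mathcal Y_0$ lies weakly above $x$ or weakly below it. It misses colour 2 in the first case and colour 1 in the second, so we discard $\mathcal Y_0$. Symmetrically, if a corner with $x_2=b+1$ has colour 2, we discard $\mathcal Y_2$.

Otherwise the cut $(a,b+1)$ has colour 1, the cut $(a,b)$ has colour 1 or 2, and the cut $(a+1,b+1)$ has colour 0 or 1. If $a=b$, the last two cannot have colour 1, and the square would be full. So $a<b$. Consider the colour of the cut $(a+1,b)$.

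- If it is 1, then all corners of squares in $\mathcal Y_1$ have colour 1.
- If it is 0, then $(a,b)$ has colour 1. A corner $y$ of a square in $\mathcal Y_1$ has colour 1 if $y_1\le a$, and is not of colour 2 if $y_1=a+1$.
- If it is 2, then symmetrically no such corner has colour 0.

In each case we discard $\mathcal Y_1$. So a full square is found in $O(\log N)$ rounds.

For the lower bound, fix $t\in\{0,\dots,N-1\}$. Let every player choose piece 0 if $x_1>t$, and otherwise the leftmost nonempty piece among the other two. These choices are monotone. In any solution, the player who receives piece 0 has $x_1=t+1$ at her cut. So $\log_3N$ queries are needed. ∎

By Proposition 1, with $N=\lceil4/\epsilon\rceil$, three monotone 1-Lipschitz utilities need only $O(\log\frac1\epsilon)$ choice queries or value queries.

## 7 Discussion and Conclusion

Theorem 1 concerns discrete envy-free cuts, and Corollary 1 concerns $\epsilon$-envy-freeness. They can be compared directly for utilities that grow at least at a constant rate as an interval is extended. In a $(1/N)$-envy-free division, each such player chooses her piece once it is enlarged by $O(1)$ grid steps. The proof of Lemma 9 also tolerates any constant distance between the cuts. So four or five such players can find cuts at constant distance with $O(\log^4N)$ choice queries, while monotone choices alone require $\Omega(N)$.

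We have not determined whether, for four or five players with arbitrary monotone utilities, a discrete envy-free cut takes only polylogarithmically many choice queries. We also do not know whether the factor $\log^4N$ in Theorem 1 can be removed.

## Appendix

### A.1 Proofs of Proposition 1 and Lemma 1

Let $s$ enlarge $k$ and shrink $j$, with $u_k-u_j$ nondecreasing in $\preceq_s$. Suppose $x\preceq_sy$, $P(x)=k$ and $P(y)=j$. Both pieces are then nonempty at both cuts, and
$$0\le u_k(x)-u_j(x)\le u_k(y)-u_j(y)\le0 .$$
So the pieces are tied at both cuts. The tie rule gives both $k<j$ and $j<k$. This proves Proposition 1.

For Lemma 1(a), let $y$ lie between $x$ and $z$ on a line, with $P(x)=P(z)=k$. For each $j\ne k$, either $x$ or $z$ precedes $y$ in $\preceq_{s^{jk}}$. Hence $P(y)\ne j$. For (b), an outward move of an endpoint of piece $k$ is a forward move in every order $\preceq_{s^{jk}}$. ∎

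### A.2 Proof of Lemma 2

The linear dependencies among the $d+2$ vectors form a plane. A nonzero dependency has at most one zero coefficient. So the nonnegative dependencies are cut out by $d+2$ half-planes with distinct boundary lines. They form either $\{0\}$ or a cone with exactly two extreme rays. The extreme rays correspond to the subsets with $\chi=1$. ∎

### A.3 Proof of Lemma 6

Let $Z$ be the intersection. After reflecting axes, $s$ is all positive, while $s'$ is positive on a set $A$ of coordinates and negative on its complement $B$. Both sets are nonempty. Let $\alpha$ and $\beta$ be their indicator vectors.

The set $Z$ is *$A$-convex*: if $z\le w\le z'$ agree outside $A$ and $z,z'\in Z$, then $w\in Z$. It is $B$-convex in the same sense.

At most $(2M)^{d-3}$ planes $z+\mathbb Z\alpha+\mathbb Z\beta$ meet the grid. Two points of $Z$ cannot differ by $\lambda\alpha+\mu\beta$ with $\lambda\mu\ne0$, because they would be strictly ordered by $s$ or by $s'$. So in each plane $Z$ is a single run of consecutive points, along $\alpha$ or along $\beta$.

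Let $Z_A=Z\cap(Z-\alpha)$ and $Z_B=Z\cap(Z-\beta)$. Each plane has at most one point of $Z$ outside $Z_A\cup Z_B$. One line per plane covers these points.

The set $Z_A$ is $A$-convex. Fix $a\in A$. Take a line in direction $e_a$ that meets $Z_A$, and let $z$ be its last point in $Z_A$. Then $z+\alpha\notin Z_A$, since otherwise $z+e_a\in Z_A$. So $z$ is also the last point of $Z_A$ in its plane. Hence there is at most one such line per plane. The same holds for $Z_B$. ∎

### A.4 Proof of Lemma 10

Draw $y$ uniformly from $\mathcal Y$, with $y_0=a$ and $y_p=b$. Starting from $x_0=a$, we maintain
$$\Pr[y_k\le x_k]\ge1-k/p .$$
For $k\le p-2$, let $z$ be the largest integer with $\Pr[y_k\le x_k,\ y_{k+1}\ge z]\ge1/p$. Then $a\le z\le b$. Put $x_{k+1}=\max(x_k,z)$.

If piece $k$ is nonempty, then $x_{k+1}=z$, and the piece has the required property. By maximality of $z$, we have $\Pr[y_k\le x_k,\ y_{k+1}>x_{k+1}]<1/p$. So the invariant is preserved.

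Finally put $x_p=b$. The invariant for $k=p-1$ is the required property of the last piece. ∎

## References

[1] J. B. Barbanel and S. J. Brams. Cake division with minimal cuts: envy-free procedures for three persons, four persons, and beyond. *Mathematical Social Sciences* 48, 2004.

[2] S. Brânzei and N. Nisan. The query complexity of cake cutting. NeurIPS 2022. arXiv:1705.02946.

[3] X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point, *Journal of the ACM* 55, 2008; and On the complexity of 2D discrete fixed point problem, *Theoretical Computer Science* 410, 2009.

[4] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024.

[5] X. Deng, Q. Qi and A. Saberi. On the complexity of envy-free cake cutting. arXiv:0907.1334, 2009.

[6] A. Filos-Ratsikas, A. Hollender, M. Latifian and G. Tyrovolas. Envy-free cake-cutting for five agents. arXiv:2611.33149, 2026.

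[7] A. Hollender, C. Lawrence and E. Segal-Halevi. Computing approximate roots of monotone functions. arXiv:2310.07333, 2023.

[8] A. Hollender and A. Rubinstein. Envy-free cake-cutting for four agents. FOCS 2023. arXiv:2311.02075.

[9] A. Igarashi and F. Meunier. Envy-free division of multi-layered cakes. WINE 2021.

[10] Y. Kawase, B. Roy and M. A. Sanpui. PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690, 2026.

[11] S. Mackenzie and M. Suzuki. Nearly settling the complexity of connected ε-envy-free cake cutting. arXiv:2611.20890, 2026.

[12] W. Stromquist. How to cut a cake fairly. *American Mathematical Monthly* 87, 1980.

[13] F. E. Su. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly* 106, 1999.
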